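# Frequentist Limit Laws of Generalized Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Variational Inference (GVI) replaces the Kullback–Leibler term in the variational form of Bayes' rule by an arbitrary divergence. This paper determines which limit laws can arise, over all data-independent choices of divergence, prior, learning rate and variational family.

The data are i.i.d. on a compact space, and the loss is smooth on a compact parameter box. A candidate limit depends continuously on the data distribution, which ranges over all regular distributions. It must be reached by all near-minimizers of the objective, centred at the empirical risk minimizer and rescaled by $n^a$, where $0<a\le 1/2$.

For weak convergence, a limit is attainable if and only if it is determined by the risk function modulo constants. Convex divergences suffice, and a single one serves all sample sizes if the total loss identifies the sample size. For centred limits in the 2-Wasserstein topology, a limit is attainable if and only if it solves a well-posed GVI problem with quadratic loss.

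The first result characterizes the losses for which the divergence alone can deliver the sandwich normal limit under all regular data distributions. In linear regression with an intercept, a continuous covariate and an analytic loss $\rho$, this is impossible for least squares and impossible with log-concave variational families. One fixed divergence achieves it whenever $\rho''$ is integrable, as it is for the $\gamma$-loss. The divergences constructed depend on the loss and have no closed form.

## 1 Introduction

Given a prior $\pi$, a loss $\ell$ and observations $x_{1:n}$, the generalized Bayesian posterior of Bissiri et al. (2016) is

$$q^*(d\theta)\propto \exp\Big\{-\sum_{i=1}^n\ell(\theta,x_i)\Big\}\,\pi(d\theta).\tag{1}$$

In regular problems it is approximately normal with covariance $H^{-1}/n$, where $H$ is the Hessian of the risk (Chernozhukov and Hong, 2003; Kleijn and van der Vaart, 2012; Miller, 2021). Variational approximations have normal limits determined by the same matrix (Wang and Blei, 2019).

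The centre of the posterior, however, fluctuates with the sandwich covariance $H^{-1}JH^{-1}/n$, where $J$ is the covariance of the score. Credible sets therefore have the wrong coverage in general. Existing repairs replace the posterior (Müller, 2013), tune a learning rate on the data (Syring and Martin, 2019), or alter the loss (Frazier et al., 2023). Jewson (2026) gives a review.

GVI (Knoblauch et al., 2022) offers another degree of freedom. It writes (1) as the minimizer of an expected loss plus a Kullback–Leibler (KL) penalty, and then allows any divergence $D$ as the penalty. Knoblauch (2019) studies the consistency of the resulting posteriors. That paper calls $D$ the uncertainty quantifier, and it closes by asking how $D$ governs their concentration.

Since then, Mildner et al. (2025) have obtained concentration rates for bounded divergences. Alquier (2021) and Westerhout and Nguyen (2026) have solved the unrestricted problem for several classes of divergences. The latter list Bernstein–von Mises limits and coverage for non-KL penalties as open questions.

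This paper treats all divergences and variational families at once. It asks which forms of asymptotic uncertainty GVI can express, and in particular whether some $D$ yields the sandwich limit. For smooth losses on compact spaces, and in the sense of Definition 2 below, there are two exact answers.

* In distribution, the only constraint on a continuous limit is that it be a function of the risk (Theorem 1). The limit may be skewed, discrete or heavy-tailed. It may also depend on the risk far from its minimizer.
* If second moments converge as well, a centred limit must itself be a GVI posterior for the local quadratic loss. It can then depend only on the minimizer and the Hessian (Theorem 2).

The exponent two is sharp. For the limits considered in Theorem 2, the first answer still holds with convergence of all moments of order $p<2$.

The construction behind Theorem 1 adapts the idea of virtual implementation from mechanism design, in which a lottery of small probability elicits information (Abreu and Matsushima, 1992). Theorem 2 draws on the implementability theory of Rochet (1987) and on the envelope theorem (Milgrom and Segal, 2002).

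Section 2 describes the method and the plan of the proofs. Sections 3 and 4 fix definitions and assumptions. Section 5 states the results, and Section 6 applies them to regression. Complete proofs are in the Appendix.

## 2 Generalized Variational Inference (GVI)

### 2.1 The Rule of Three

A GVI problem consists of a loss $\ell$, a divergence $D$ and a family $\mathcal Q\subseteq\mathcal P(\Theta)$. The posterior minimizes $\mathbb E_q[\sum_i\ell(\theta,x_i)]+D(q\|\pi)$ over $q\in\mathcal Q$. It is convenient to merge everything that does not depend on the data.

**Definition 1.** A *GVI method* is a sequence of functions $D_n:\mathcal P(\Theta)\to[0,\infty]$, none identically infinite. For $S\in C(\Theta)$, write $\langle q,S\rangle=\int S\,dq$ and

$$\Phi_n(S)=\inf_q\{\langle q,S\rangle+D_n(q)\}.$$

A measure $q$ is an *$\varepsilon$-minimizer at $S$* if $\langle q,S\rangle+D_n(q)\le\Phi_n(S)+\varepsilon$. The data enter through $S=\sum_{i\le n}\ell(\cdot,x_i)$.

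A variational family is imposed by setting $D_n=\infty$ outside it. Priors, families and learning rates that change with $n$ are all covered. The function $\Phi_n$ is finite, concave and 1-Lipschitz in the supremum norm.

### 2.2 Classifying GVI limits: An overview

Suppose a posterior keeps a vanishing fraction of its mass away from the mode. That mass is invisible in the weak limit. In the objective it is multiplied by a total loss of order $n$, so its optimal placement records the whole risk function. A divergence can then tie the shape of the remaining mass to this record. This gives the flexibility in Theorem 1. Convergence of second moments leaves too little distant mass for the mechanism to work, which gives the rigidity in Theorem 2.

The converse in Theorem 1 needs a separate argument. Two distributions with the same risk can generate total losses that are easy to tell apart, since the total loss may determine the sample exactly. The proof uses concavity of $\Phi_n$ to show that near-minimizers cannot exploit this information at every data distribution.

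## 3 Preliminaries

For a finite signed measure $\sigma$ on the sample space $\mathcal X$, put $L_\sigma(\theta)=\int\ell(\theta,x)\,\sigma(dx)$. For $S\in C(\Theta)$, put $\bar S=S-\min S$.

A probability measure $\mu$ is *regular* if $L_\mu$ has a unique minimizer $\theta_\mu$, this minimizer is interior, and the matrices

$$H_\mu=\nabla^2L_\mu(\theta_\mu),\qquad J_\mu=\int\nabla\ell(\theta_\mu,x)\nabla\ell(\theta_\mu,x)^\top\mu(dx)$$

are positive definite. Let $\mathcal R$ be the set of regular measures with the weak topology, and let $\mathcal R_\theta=\{\mu\in\mathcal R:\theta_\mu=\theta\}$. No model is assumed to be correct.

The observations are i.i.d. with empirical measure $\hat\mu_n$, and $\hat\theta_n$ minimizes $L_{\hat\mu_n}$. Fix $a\in(0,1/2]$ and set

$$r_n=n^{-a},\qquad s_n=nr_n^2.$$

Thus $s_n$ is the order of the excess total loss at distance $r_n$ from $\hat\theta_n$. In the classical case $a=1/2$, it equals 1. The *rescaling* of $q$ is the law of $(\theta-\hat\theta_n)/r_n$ under $\theta\sim q$.

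Let $d_{BL}$ be the metric defined by 1-Lipschitz test functions bounded by 1, and let $W_p$ be the Wasserstein metrics. A *field* is a weakly continuous map $\Lambda:\mathcal R\to\mathcal P(\mathbb R^d)$. It is a *centred $W_2$-field* if each $\Lambda_\mu$ has mean zero and finite covariance $V_\mu$, and $\Lambda$ is $W_2$-continuous.

**Definition 2.** A method *attains* $\Lambda$ if for all $\mu\in\mathcal R$ and $\Delta,\omega>0$ there are $\tau>0$ and $N$ with the following property. For $n\ge N$ and data from $\mu$, with inner probability at least $1-\omega$, the rescaling of every $\tau s_n$-minimizer at $nL_{\hat\mu_n}$ is within $\Delta$ of $\Lambda_\mu$ in $d_{BL}$. Attainment *in $W_p$* is defined with $W_p$ in place of $d_{BL}$.

In words, every posterior whose optimization error is $o(s_n)$ has the limit $\Lambda_\mu$. For the KL penalty, the optimization error of $q$ is $\mathrm{KL}(q\|q^*)$. By Pinsker's inequality, the usual Bernstein–von Mises theorem then says that $N(0,H_\mu^{-1})$ is attained with $a=1/2$.

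## 4 Assumptions

**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is a compact box, and $\mathcal X$ is a compact metric space. The loss and all its derivatives in $\theta$ are jointly continuous. The set $\mathcal R$ is not empty.

**Remark 1.** The following standard consequences are used throughout. The map $\mu\mapsto L_\mu$ is continuous into each $C^k(\Theta)$. Hence $\mathcal R$ is open, and $\theta_\mu,H_\mu,J_\mu$ are continuous. On each compact subset of $\mathcal R$ there is $\kappa>0$ with

$$\kappa|\theta-\theta_\mu|^2\le\bar L_\mu(\theta)\le M|\theta-\theta_\mu|^2,\tag{2}$$

where $M$ depends only on $\ell$. Also, $\sqrt n(\hat\theta_n-\theta_\mu)$ converges in law to $N(0,\Sigma_\mu)$, where $\Sigma_\mu=H_\mu^{-1}J_\mu H_\mu^{-1}$.

**Remark 2.** Metrize $\mathcal P(\mathcal X)$ by $\operatorname{dist}(\mu,\nu)=\sum_j2^{-j}|\int f_j\,d(\mu-\nu)|$, with $(f_j)$ dense in the unit ball of $C(\mathcal X)$. By the bounded differences inequality, $\operatorname{dist}(\hat\mu_n,\mu)\le n^{-1/4}$ eventually, almost surely. The constructions below satisfy a deterministic condition:

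> $(*)$ If $\mu\in\mathcal R$, $\operatorname{dist}(\mu_n,\mu)\le n^{-1/4}$, and $q_n$ is an $o(s_n)$-minimizer at $nL_{\mu_n}$, then the rescaling of $q_n$ about $\theta_{\mu_n}$ converges to $\Lambda_\mu$.

This implies Definition 2 by a subsequence argument. It also gives almost sure convergence.

The next two assumptions are used only to construct divergences.

**Assumption 2.** The prior $\pi$ has a positive continuous density on $\Theta$.

**Assumption 3.** If $\mu,\nu\in\mathcal R$, $\lambda>0$ and $L_\mu-\lambda L_\nu$ is constant, then $\lambda=1$.

**Remark 3.** Assumption 3 says that the expected total loss identifies the sample size. Its only role is to make the divergence independent of $n$.

## 5 Main Results

**Theorem 1 (GVI limits in distribution).** Let Assumptions 1 and 2 hold, let $a\in(0,1/2]$, and let $\Lambda$ be a field. The following are equivalent.

1. Some GVI method attains $\Lambda$.
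2. $\Lambda_\mu=\Lambda_\nu$ whenever $\mu,\nu\in\mathcal R$ and $L_\mu-L_\nu$ is constant.
3. Condition $(*)$ holds for a method in which each $D_n$ is convex, weakly lower semicontinuous, zero exactly at $\pi$, and finite whenever $dq/d\pi$ is bounded away from $0$ and $\infty$.

Suppose these statements hold. Under Assumption 3, the $D_n$ in statement 3 can be taken equal to one divergence $D(\cdot\|\pi)$. If $\Lambda$ is a centred $W_2$-field, the convergence in statement 3 can also be taken to hold in $W_p$ for every $1\le p<2$.

*Proof sketch.* For necessity, Appendix A.1 perturbs two distributions that share a risk function. It finds a typical sample from each, and one posterior that nearly minimizes both objectives. For sufficiency, Appendix A.2 lists candidate posteriors with prices, so that only candidates describing the correct risk function are competitive. The divergence is the closed convex envelope of this list.

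**Theorem 2 (GVI limits with second moments).** Let Assumption 1 hold, let $a\in(0,1/2]$, and let $\Lambda$ be a centred $W_2$-field. The following are equivalent.

1. Some GVI method attains $\Lambda$ in $W_2$.
2. For each $\theta$ there is a function $D^\theta$, defined on laws with finite second moment and valued in $(-\infty,\infty]$, with the following property. For every $\mu\in\mathcal R_\theta$, the problem
$$\inf_Q\Big\{\tfrac12\int u^\top H_\mu u\,Q(du)+D^\theta(Q)\Big\}\tag{3}$$
has a finite value and is solved by $\Lambda_\mu$, and all its minimizing sequences converge to $\Lambda_\mu$ in $W_2$.

In that case $\Lambda_\mu$ depends on $\mu$ only through $(\theta_\mu,H_\mu)$.

*Proof sketch.* Differences of $D_n/s_n$ between posteriors with matching centres define $D^\theta$. Conversely, an envelope formula allows the values $D^{\theta_\mu}(\Lambda_\mu)$ to be normalized into one continuous penalty. See Appendix A.3.

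For example, negative entropy in (3) gives $N(0,H_\mu^{-1})$. The usual variational families fall under Theorem 2 even when only weak convergence is required.

**Corollary 1 (Normal and log-concave families).** Let Assumption 1 hold, and let $\Lambda_\mu=N(0,V_\mu)$ with $V$ continuous and positive definite. Then $\Lambda$ is attained by a method whose variational families consist of log-concave laws if and only if statement 2 of Theorem 2 holds. In that case, normal laws conditioned on $\Theta$ suffice.

Call a method *calibrated* if it attains $N(0,\Sigma_\mu)$ with $a=1/2$. Its equal-tailed credible intervals for nonzero linear functionals of $\theta_\mu$ then have asymptotically nominal coverage under every $\mu\in\mathcal R$.

**Corollary 2 (Calibration).** Let Assumptions 1 and 2 hold.

1. A calibrated method exists if and only if, whenever $\mathcal R_\theta\ne\emptyset$, every product $\partial_i\ell(\theta,\cdot)\,\partial_j\ell(\theta,\cdot)$ lies in the closed span in $C(\mathcal X)$ of $1$ and the differences $\ell(\theta',\cdot)-\ell(\theta'',\cdot)$, for $\theta',\theta''\in\Theta$.
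2. Suppose a method is calibrated in $W_2$, or is calibrated with log-concave families. Then these products lie in the finite-dimensional span of $1$ and the entries of $\nabla\ell(\theta,\cdot)$ and $\nabla^2\ell(\theta,\cdot)$.

The second condition can hold. If $e^{-\ell}$ is affine in $\theta$, as it is for mixture weights, then $\nabla\ell\nabla\ell^\top=\nabla^2\ell$.

## 6 Example: Linear Regression

Knoblauch (2019) compares the log score with the robust $\gamma$-loss, and observes that the loss decides where the posterior concentrates. The loss also decides whether any divergence can calibrate the posterior.

Let $d\ge2$, and let $x=(y,z)$ range over $\mathcal X=I\times\{1\}\times Z$. Here $I\subset\mathbb R$ is a compact interval and $Z\subset\mathbb R^{d-1}$ is a compact box, both with nonempty interior. Let $\ell(\theta,x)=\rho(y-z^\top\theta)$, with $\rho$ real analytic on $\mathbb R$.

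**Corollary 3.** In this setting, let Assumptions 1 and 2 hold.

1. If $\rho(r)=r^2/2$, no GVI method is calibrated.
2. Whatever $\rho$ is, no method is calibrated in $W_2$ or with log-concave families.
3. If $\rho''\in L^1(\mathbb R)$, then for every $a\in(0,1/2]$, every field is attained by a convex divergence that does not depend on $n$. In particular, one such divergence is calibrated in $W_p$ for all $1\le p<2$.

Part 3 covers the Gaussian $\gamma$-loss with known variance, for which $\rho(r)\propto-e^{-(\gamma-1)r^2/(2\sigma^2)}$ with $\gamma>1$. It also covers Student and logistic log-likelihoods and the pseudo-Huber loss.

## 7 Discussion

Within the setting studied, the two theorems describe what can be achieved by choosing the divergence and the variational family. A divergence fixed before the data are seen can repair the coverage of credible intervals in robust regression. No divergence can give the same limit with a mean field or full-covariance normal family.

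The results have limitations. The divergences depend on the loss and involve thresholds obtained by compactness, and no finite-sample bound or efficient algorithm is claimed. The impossibility statements use convergence of near-minimizers at every regular distribution. They do not cover methods for which only exact minimizers converge, or methods designed for a smaller class of distributions. Noncompact spaces, nonsmooth losses, latent variables and dependent data are not treated.

## References

Abreu, D. and Matsushima, H. (1992). Virtual implementation in iteratively undominated strategies: complete information. *Econometrica* 60.

Alquier, P. (2021). Non-exponentially weighted aggregation: regret bounds for unbounded loss functions. *ICML*.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.

Bissiri, P., Holmes, C. and Walker, S. (2016). A general framework for updating belief distributions. *JRSS B* 78.

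Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

Caffarelli, L. and Cabré, X. (1995). *Fully Nonlinear Elliptic Equations*. AMS.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* 115.

Frazier, D., Drovandi, C. and Kohn, R. (2023). Calibrated generalized Bayesian inference. arXiv:2311.15485.

Jewson, J. (2026). Bayesian inference under model misspecification. arXiv:2610.11173.

Kleijn, B. and van der Vaart, A. (2012). The Bernstein–von Mises theorem under misspecification. *Electron. J. Stat.* 6.

Knoblauch, J. (2019). Frequentist consistency of generalized variational inference. arXiv:1912.04946.

Knoblauch, J., Jewson, J. and Damoulas, T. (2022). An optimization-centric view on Bayes' rule. *JMLR* 23.

Mildner, T., Giampouras, P. and Damoulas, T. (2025). Rates of convergence of generalised variational inference posteriors under prior misspecification. arXiv:2510.03109.

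Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica* 70.

Miller, J. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *JMLR* 22.

Müller, U. (2013). Risk of Bayesian inference in misspecified models, and the sandwich covariance matrix. *Econometrica* 81.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econ.* 16.

Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. *Biometrika* 106.

Wang, Y. and Blei, D. (2019). Frequentist consistency of variational Bayes. *JASA* 114.

Westerhout, J. and Nguyen, H. D. (2026). Exact solutions to unrestricted generalized variational inference problems. arXiv:2606.25492.

## A Details & Proofs

Fix nonempty compact sets $\mathcal K_1\subset\mathcal K_2\subset\cdots\subset\mathcal R$ whose interiors cover $\mathcal R$. Constants $C$ may change from line to line. In Theorem 1, statement 3 implies statement 1 by Remark 2.

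### A.1 Theorem 1: Attainable limits are functions of the risk

The first lemma provides coordinates for both sampling noise and perturbations of the data distribution.

**Lemma 1.** There are $x_0\in\mathcal X$, signed measures $h_j$ with $h_j(\mathcal X)=0$, and continuous functions $\alpha_j$ such that

$$\ell(\cdot,x)=\ell(\cdot,x_0)+\sum_{j\ge1}\alpha_j(x)L_{h_j}.$$

Moreover, $\sum_j|h_j|$ is a probability measure, $\|\alpha_j\|_\infty=O(j^3)$, and $\|L_{h_j}\|_{C^2}=O(j^{-r})$ for every $r$.

*Proof.* A compact set spanning a finite-dimensional space contains a basis in which all its elements have coordinates in $[-1,1]$. To see this, maximize the absolute determinant and apply Cramer's rule. Such a basis is the barycentric spanner of Awerbuch and Kleinberg (2008).

Fix $x_0$ and put $f_x=L_{\delta_x-\delta_{x_0}}$. Truncated tensor Chebyshev series give linear maps $\Pi_m$ of rank at most $2^m$ such that $e_m=\sup_x\|f_x-\Pi_mf_x\|_{C^2}$ is $O(2^{-rm})$ for every $r$.

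Choose a spanner $(\Pi_mf_{x_i})_i$ of $\{\Pi_mf_x:x\in\mathcal X\}$, with continuous coordinates $b_i(x)$. Set $\sigma_m(x)=\sum_ib_i(x)(\delta_{x_i}-\delta_{x_0})$. This measure has total variation at most $2^{m+1}$, and

$$\|f_x-L_{\sigma_m(x)}\|_{C^2}\le(1+2^m)e_m.$$

Put $\sigma_0=0$ and choose a spanner of $\{\sigma_m(x)-\sigma_{m-1}(x):x\in\mathcal X\}$ for each $m\ge1$. It has at most $2^{m+1}$ elements $h$. Each has total variation $O(2^m)$ and satisfies $\|L_h\|_{C^2}=O(2^{-rm})$ for every $r$.

Pad the $m$th spanner with zeros to length $2^{m+1}$ and concatenate, so that its indices satisfy $j\asymp2^m$. Telescoping gives the expansion with $|\alpha_j|\le1$ and $|h_j|(\mathcal X)=O(j)$. The $h_j$ are not all zero, because $\mathcal R\neq\emptyset$. Finally, divide $h_j$ by a suitable constant multiple of $j^3$, and multiply $\alpha_j$ by the same number. ∎

Suppose a method attains $\Lambda$, that $L_\mu-L_{\mu'}$ is constant, and that $d_{BL}(\Lambda_\mu,\Lambda_{\mu'})=4\Delta>0$.

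Let $E$ be the Hilbert space of sequences with $\|c\|^2=\sum_jj^{-8}c_j^2$. The box $\mathbb B=[-1,1]^{\mathbb N}$ is compact in $E$. For $c\in\mathbb B$, define probability measures

$$\mu_c=(1-\delta)\mu+\delta\sum_j(|h_j|+c_jh_j),\qquad\mu'_c=(1-\delta)\mu'+\delta\sum_j(|h_j|+c_jh_j).$$

Fix $\delta>0$ so small that all of them lie in a compact subset of $\mathcal R$ and

$$d_{BL}(\Lambda_{\mu_c},\Lambda_{\mu'_c})\ge3\Delta\qquad(c\in\mathbb B).\tag{4}$$

For $c\in E$, put $T_c=\delta\sum_jc_jL_{h_j}$ and $L_c=L_{\mu_0}+T_c$. Then $\|T_c\|_{C^2}\le C\|c\|$. For $c\in\mathbb B$, the function $L_c$ is the risk of $\mu_c$ and, up to a constant, of $\mu'_c$. Write $\theta_c$ for its minimizer.

By (2), $\theta_c$ is Lipschitz on $\mathbb B$. By (2) and Taylor's theorem, for $c\in\mathbb B$ and all sufficiently small $u\in E$,

$$\min L_{c+u}\ge\min L_c+T_u(\theta_c)-C|\nabla T_u(\theta_c)|^2.\tag{5}$$

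**Step 1: The value to first order.** Let $g_n(c)=\Phi_n(nL_c)/n-\min L_c$. The claim is that $g_n(c)-g_n(0)\to0$ uniformly on $\mathbb B$.

Fix $c\in\mathbb B$. Attainment at $\mu_c$ supplies samples whose risks converge uniformly to $L_c$, together with $(1/n)$-minimizers converging weakly to $\delta_{\theta_c}$. Using these as competitors at $nL_{c'}$ gives

$$\limsup_n\,[g_n(c')-g_n(c)]\le\bar L_{c'}(\theta_c)\le C\|c-c'\|^2\qquad(c'\in\mathbb B).$$

Subdividing the segment from $c$ to $c'$ into $m$ equal pieces improves the last bound by a factor $1/m$. Hence $g_n(c')-g_n(c)\to0$. The convergence is uniform because the $g_n$ are equi-Lipschitz and $\mathbb B$ is compact.

**Step 2: Uniformity on a dense set.** Choose $\omega>0$ such that the densities of $N(0,J_{\mu_c})$ and $N(0,J_{\mu'_c})$ exceed $5\omega$ on $[0,1]^d$ for all $c\in\mathbb B$.

Let $A_N$ consist of the $c\in\mathbb B$ with the following property. For all $n\ge N$ and under each of $\mu_c,\mu'_c$, with inner probability at least $1-\omega$, every $(1/N)$-minimizer has rescaling within $\Delta$ of the corresponding limit.

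Since $s_n\ge1$, the sets $A_N$ cover $\mathbb B$. By Baire's theorem, some $A_N$ is dense in a nonempty relatively open subset of $\mathbb B$. That subset contains a box $\mathbb B'=c^\circ+\eta\mathbb B$ with $\eta>0$. Fix this $N$.

**Step 3: A point of small curvature.** This step uses the device of touching by a paraboloid (see Caffarelli and Cabré, 1995). Fix a large integer $K$, and let $c^n$ minimize

$$g_n(c)+K^{-2}\|c-c^\circ\|^2\tag{6}$$

over $\mathbb B'$. By Step 1, $c^n\to c^\circ$.

The Lipschitz constant of $g_n$ in $c_j$ is at most $2\|L_{h_j}\|_\infty$. This is at most $2K^{-2}\eta j^{-8}$ for all $j$ beyond some $j_1$ independent of $n$. Therefore clipping $c_j-c_j^\circ$ to $[-\eta,\eta]$ for $j>j_1$ does not increase (6).

It follows that $c^n$ minimizes (6) over $\{c\in E:|c_j-c_j^\circ|\le\eta\text{ for }j\le j_1\}$. For large $n$, this set contains a ball of fixed radius about $c^n$.

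Combine this minimality with (5). There is an affine function $\mathcal A_n$ with $\mathcal A_n(0)=\Phi_n(nL_{c^n})$ such that, on a ball of fixed radius about $0$,

$$|\Phi_n(nL_{c^n+u})-\mathcal A_n(u)|\le nK^{-2}\|u\|^2+Cn|\nabla T_u(\theta_{c^n})|^2.\tag{7}$$

The lower bound in (7) is direct. The upper bound follows from the lower bound at $-u$ and concavity. The constant $C$ does not depend on $K$.

**Step 4: Two samples with nearly equal scores.** Choose $c\in A_N$ with $\|c-c^n\|\le1/n$. By Lemma 1, a sample from $\mu_c$ has risk $L_{c+\xi}$, where

$$\xi_j=\delta^{-1}\int\alpha_j\,d(\hat\mu_n-\mu_c),\qquad\mathbb E\|\xi\|^2\le C/n.$$

The same holds for $\mu'_c$, up to an additive constant in the risk. Choose $B_1$, independent of $K$, such that $\sqrt n\|\xi\|\le B_1$ has probability at least $1-\omega$ in both cases. Call a sample *good* if it satisfies this bound and the event in the definition of $A_N$.

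The score $Z=\sqrt n\nabla L_{\hat\mu_n}(\theta_c)$ is a normalized sum of bounded centred vectors. Since $c\to c^\circ$, it converges in law to $N(0,J_{\mu_{c^\circ}})$ or $N(0,J_{\mu'_{c^\circ}})$, respectively.

Divide $[0,1]^d$ into $K^d$ equal cubes. Suppose each cube missed the scores of all good samples from at least one of the two distributions. Then the two outer probabilities of not being good would sum to at least $5\omega-o(1)$. But they sum to at most $4\omega$. So for large $n$ there is a good sample from each distribution, with scores satisfying

$$|Z|\le\sqrt d,\qquad|Z-Z'|\le\sqrt d/K.$$

**Step 5: A common near-minimizer.** Write the risks of these two samples, modulo constants, as $L_{c^n+u}$ and $L_{c^n+u'}$. Put $u_t=u+t(u'-u)$. For $|t|\le K$,

$$\sqrt n\|u_t\|\le3K(B_1+1),\qquad\sqrt n\,\nabla T_{u_t}(\theta_{c^n})=Z+t(Z'-Z)+o(1).$$

By (7), the concave function $F(t)=\Phi_n(nL_{c^n+u_t})-\mathcal A_n(u_t)$ satisfies $|F|\le B_2$ on $[-K,K]$ for large $n$. Here $B_2$ does not depend on $K$.

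Let $q$ be a $(1/K)$-minimizer for the first sample, and put

$$G(t)=\langle q,nL_{c^n+u_t}\rangle+D_n(q)-\mathcal A_n(u_t).$$

Then $G$ is affine, $G\ge F$, and $G(0)\le F(0)+1/K$. Consequently

$$G(1)-G(0)=\frac{G(0)-G(-K)}K\le\frac{2B_2+1}K,\qquad F(1)\ge F(0)-\frac{2B_2}K.$$

Thus $q$ is a $(4B_2+2)/K$-minimizer for the second sample. For large $K$, it is a $(1/N)$-minimizer for both.

Both empirical risks are within $O(n^{-1/2})$ of $L_c$ in $C^2$, modulo constants. By Taylor expansion, their minimizers satisfy $\sqrt n|\hat\theta-\hat\theta'|\le C/K+o(1)$. Since $r_n\ge n^{-1/2}$ and both samples are good,

$$d_{BL}(\Lambda_{\mu_c},\Lambda_{\mu'_c})\le2\Delta+C/K+o(1).$$

Taking first $K$ and then $n$ large contradicts (4). ∎

### A.2 Theorem 1: Construction of the divergence

Assume statement 2. Below, the integer $t$ is a reported sample size. Under Assumption 3, all $t$ are allowed, and the divergence will not depend on $n$. Otherwise only $t=n$ is allowed in the definition of $D_n$.

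**Ingredients.** Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and

$$\varphi'(u)=\frac{1+2a\log(1+u)}{(1+u)^{2a}},\qquad\text{so that}\qquad\varphi''(u)=-\frac{4a^2\log(1+u)}{(1+u)^{1+2a}}.$$

Then $\varphi'$ decreases from 1 to 0, and $\varphi(u)-u\varphi'(u)$ increases to infinity. Put

$$b(u,v)=\varphi(v)+\varphi'(v)(u-v)-\varphi(u)=\int_{u\wedge v}^{u\vee v}|u-z|\,|\varphi''(z)|\,dz,$$

and define

$$\Psi_0(S)=\min S+\int\varphi(\bar S)\,d\pi,\qquad B(n,\mu;t,\nu)=\int b(n\bar L_\mu,t\bar L_\nu)\,d\pi,$$

$$w(t,\nu)=\int\varphi'(t\bar L_\nu)\,d\pi,\qquad P(t,\nu)=\int\big[\varphi(t\bar L_\nu)-t\bar L_\nu\,\varphi'(t\bar L_\nu)\big]\,d\pi.$$

Next, approximate $\Lambda$ by centred laws of bounded support. By tightness, choose $l_k$ with $\Lambda_\nu(|u|>l_k)\le1/k$ on $\mathcal K_k$. For $U\sim\Lambda_\nu$, let $U'=U1_{\{|U|\le l_k\}}$ and $e=\mathbb EU'$. Set

$$\Lambda^k_\nu=(1-1/k)\operatorname{Law}(U')+(1/k)\,\delta_{-(k-1)e}.$$

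For $\nu\in\mathcal K_k$, this law is centred and within $4/k$ of $\Lambda_\nu$ in $d_{BL}$. It is supported in the ball of radius $R_k$ about $0$, for an increasing sequence $R_k\ge1$.

For a centred $W_2$-field, take $l_k$ so large that also $|e|\le1/k$ on $\mathcal K_k$. The second moment of $\Lambda^k_\nu$ is then at most $\operatorname{tr}V_\nu+1$.

Put $Y_k=MR_k^2+1$ and $M_0=M\operatorname{diam}(\Theta)^2$.

**Lemma 2.** For each $k$ there is $n_k$ with the following property. If $n\ge n_k$, $\mu,\nu\in\mathcal K_{k+1}$, $t$ is allowed, and $B(n,\mu;t,\nu)\le s_nY_k$, then

$$|t/n-1|\le1/k,\qquad w(t,\nu)\le1/k,\qquad d_{BL}(\Lambda_\mu,\Lambda_\nu)\le1/k.$$

*Proof.* Otherwise there are counterexamples along a subsequence with $\mu_n\to\mu$, $\nu_n\to\nu$ and $t/n\to\lambda\in[0,\infty]$.

If $u_n\to u<\infty$ and $v_n\to v\in[0,\infty]$ with $v\ne u$, then $b(nu_n,nv_n)/s_n\to\infty$. Indeed, restrict the integral defining $b$ to $n$ times a compact interval strictly between $u$ and $v$. This gives a lower bound of order $n^{1-2a}\log n$.

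By Fatou's lemma, $\bar L_\mu=\lambda\bar L_\nu$ holds $\pi$-almost everywhere. Hence $0<\lambda<\infty$, and the identity holds everywhere. We have $\lambda=1$, either because $t=n$ or by Assumption 3. Statement 2 gives $\Lambda_\mu=\Lambda_\nu$, and dominated convergence gives $w\to0$. All three conclusions therefore hold eventually along the subsequence, a contradiction. ∎

**The divergence.** Choose integers $1=t_0<t_1<\cdots$ such that, for $k\ge1$, we have $t_k\ge n_k$, $r_{t_k}R_{k+1}^3\le1/k$, and

$$P(t,\nu)>\varphi(t_{k-1}M_0)+t_{k-1}Y_k\qquad(t\ge t_k,\ \nu\in\mathcal K_k).\tag{8}$$

This is possible because $P(t,\nu)\to\infty$ uniformly on $\mathcal K_k$, by (2). Let $k(t)=k$ for $t_k\le t<t_{k+1}$.

An *item* is a probability measure together with a price. There are two kinds.

* **First kind.** Take an allowed $t\ge t_1$, a measure $\nu\in\mathcal K_{k(t)}$, and a point $m$ whose ball of radius $r_tR_{k(t)}$ lies in $\Theta$. Let $G$ be the law of $m+r_tU$ with $U\sim\Lambda_\nu^{k(t)}$. The item $(t,\nu,m)$ is
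$$q=\varphi'(t\bar L_\nu)\,\pi+(1-w(t,\nu))\,G,\qquad\text{with price }P(t,\nu).$$
* **Second kind.** Take $q=g\pi$ with $g$ bounded away from $0$ and $\infty$. Its price is $\int f(g)\,d\pi+e^{\|g-1\|_\infty}-1$, where $f(v)=\sup_{u\ge0}\{\varphi(u)-uv\}$. This price is finite, and it is zero for $q=\pi$.

The *value* of an item at $S$ is $\langle q,S\rangle$ plus its price. Let $\Psi(S)$ be the infimum of all values, and define

$$D_n(q)=\sup_{S\in C(\Theta)}\{\Psi(S)-\langle q,S\rangle\}.$$

This function is convex and weakly lower semicontinuous. On each item it is at most the price, so $\Phi_n=\Psi$.

Every price is at least $\mathrm{TV}(q,\pi)=\sup_A|q(A)-\pi(A)|$. For the first kind, this holds because (8) gives $P>1$. Hence $\Psi(S)\ge\langle\pi,S\rangle$ whenever $0\le S\le1$, and so $D_n(q)\ge\mathrm{TV}(q,\pi)$. Thus $D_n$ has the structural properties in statement 3.

For an item of the first kind, direct calculation gives

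$$\text{value}-\Psi_0(S)=\int b(\bar S,t\bar L_\nu)\,d\pi+(1-w)\langle G,\bar S\rangle\ge0.\tag{9}$$

Items of the second kind also have value at least $\Psi_0(S)$, by the definition of $f$. So $\Psi\ge\Psi_0$ on $C(\Theta)$.

Now let $\mu_n\to\mu\in\mathcal R$. Write $S=nL_{\mu_n}$, $\theta_n=\theta_{\mu_n}$ and $k=k(n)$.

**Lemma 3.** Items with value at most $\Psi(S)+o(s_n)$ have rescalings about $\theta_n$ that converge weakly to $\Lambda_\mu$.

*Proof.* For large $n$, the item $(n,\mu_n,\theta_n)$ is available. By (2) and (9), the items in question therefore have value at most $\Psi_0(S)+s_nY_k$.

This bound is $\min S+O(n^{1-a})$, because $\varphi(nM_0)=O(s_n\log^2n)$ and $R_k^3\le n^a$. An item of the second kind meeting it has $g=O(\log n)$. It then places half its mass at distance at least $C^{-1}(\log n)^{-1/d}$ from $\theta_n$. So $\langle q,\bar S\rangle\ge C^{-1}n(\log n)^{-2/d}$, which is too large.

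The item is thus of the first kind, say $(t,\nu,m)$, and (9) gives $B(n,\mu_n;t,\nu)\le s_nY_k$. If $j=k(t)\ge k+2$, then $n<t_{j-1}$. In that case (8) gives $B\ge P(t,\nu)-\varphi(nM_0)>s_nY_k$, a contradiction.

Hence $k(t)\le k+1$, and Lemma 2 applies. It gives $t/n\to1$, $w\to0$ and $\Lambda_\nu^{k(t)}\to\Lambda_\mu$.

It remains to show that $y=(m-\theta_n)/r_n$ tends to zero. By (2), (9) and Jensen's inequality, $|y|\le CR_k$. Compare with the item $(t,\nu,\theta_n)$, which is available for large $n$. Since $\Lambda_\nu^{k(t)}$ is centred, Taylor expansion shows that the difference of the two values is

$$(1-w)\,s_n\big[\tfrac12y^\top H_{\mu_n}y+O(r_nR_{k+1}^3)\big].$$

This difference is at most $o(s_n)$, and $r_nR_{k+1}^3\to0$. Therefore $y\to0$. ∎

**From items to all near-minimizers.** Let $q$ be an $\varepsilon_ns_n$-minimizer at $S$, where $0<\varepsilon_n\to0$, and put $\tau=\sqrt{\varepsilon_n}\,s_n$. By Lemma 3, all items with value at most $\Psi(S)+2\tau$ have rescalings within some $\eta_n\to0$ of $\Lambda_\mu$.

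Let $\chi$ be a test function for $d_{BL}$, and put $h(\theta)=\chi((\theta-\theta_n)/r_n)$. Every other item has value at least $\Psi(S)+\tau$ at $S+\tau h$. Hence

$$\Psi(S)+\tau\Big(\int\chi\,d\Lambda_\mu-\eta_n\Big)\le\Psi(S+\tau h)\le\Psi(S)+\varepsilon_ns_n+\tau\langle q,h\rangle.$$

Applying this to $\pm\chi$ shows that the rescaling of $q$ is within $\eta_n+\sqrt{\varepsilon_n}$ of $\Lambda_\mu$. This proves $(*)$.

**Moments.** Let $\Lambda$ be a centred $W_2$-field. The second-moment bound on $\Lambda^k_{\mu_n}$ and (9) give $\Psi(S)\le\Psi_0(S)+Cs_n$.

Fix $1<p<2$, and now put $h(\theta)=s_n|(\theta-\theta_n)/r_n|^p$. By (2),

$$\min S-Cs_n\le\min(S-h)\le\min S.$$

In particular, $\overline{S-h}\ge(\bar S-h)_+$.

Where $\bar S<2h$, inequality (2) gives $h\le Cs_n$, so $\varphi(\bar S)\le Cs_n$. Elsewhere,

$$\varphi(\bar S)-\varphi(\bar S-h)\le h\,\varphi'(\bar S/2)\le Cs_n\,n^{a(p-2)}(\log n)\,|\theta-\theta_n|^{p-4a}.$$

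The last factor has bounded $\pi$-integral, because $p-4a>-1$. Thus $\Psi_0(S-h)\ge\Psi_0(S)-Cs_n$. Consequently

$$\Psi_0(S)-Cs_n\le\Psi(S-h)\le\langle q,S-h\rangle+D_n(q)\le\Psi_0(S)+Cs_n-\langle q,h\rangle.$$

The rescaled $p$th moments are bounded for every $p<2$. Together with weak convergence, this gives convergence in every $W_p$ with $1\le p<2$. ∎

### A.3 Proof of Theorem 2

Each $\mathcal R_\theta$ is convex, and $H_\mu$ is affine on it. For a function $\zeta:\mathcal R_\theta\to\mathbb R$, put

$$\psi(\mu)=\tfrac12\operatorname{tr}(H_\mu V_\mu)+\zeta(\mu),\qquad\Gamma(\mu,\nu)=\tfrac12\operatorname{tr}(H_\mu V_\nu)+\zeta(\nu)-\psi(\mu).$$

Statement 2 is equivalent to the existence, on each $\mathcal R_\theta$, of a function $\zeta$ such that

$$\Gamma\ge0,\qquad\text{and}\qquad\Gamma(\mu,\nu_j)\to0\ \Longrightarrow\ W_2(\Lambda_{\nu_j},\Lambda_\mu)\to0.\tag{10}$$

In one direction, take $\zeta(\nu)=D^\theta(\Lambda_\nu)$. In the other, $\Gamma\ge0$ forces $\zeta(\nu)$ to depend only on $\Lambda_\nu$. Use the same formula to define $D^\theta$ on these laws, and set $D^\theta=\infty$ elsewhere.

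**Lemma 4.** If $\Gamma\ge0$ on $\mathcal R_\theta$, then

$$\psi(\mu)-\psi(\nu)=I(\mu,\nu):=\tfrac12\int_0^1\operatorname{tr}\big[(H_\mu-H_\nu)V_{\nu+t(\mu-\nu)}\big]\,dt.$$

In particular, such a $\zeta$ is unique up to an additive constant.

*Proof.* The inequalities $\Gamma(\mu,\nu)\ge0$ and $\Gamma(\nu,\mu)\ge0$ place $\psi(\mu)-\psi(\nu)$ between $\frac12\operatorname{tr}[(H_\mu-H_\nu)V_\mu]$ and $\frac12\operatorname{tr}[(H_\mu-H_\nu)V_\nu]$. Sum these bounds over finer and finer partitions of the segment from $\nu$ to $\mu$. ∎

**Lemma 5.** For each $\nu\in\mathcal R$ there is a continuous map $\sigma$, defined near $\theta_\nu$, with $\sigma(\theta)\in\mathcal R_\theta$ and $\sigma(\theta_\nu)=\nu$.

*Proof.* For small $v\in\mathbb R^d$, the measure $\nu_v=(1+v^\top\nabla\ell(\theta_\nu,\cdot))\,\nu$ is a regular probability measure. The equation $\nabla L_{\nu_v}(\theta)=0$ is linear in $v$, and its matrix equals $J_\nu$ at $\theta=\theta_\nu$. So it has a continuous local solution $v(\theta)$ that vanishes at $\theta_\nu$.

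For small $v$, the risk $L_{\nu_v}$ is strictly convex on a fixed ball about $\theta_\nu$ that contains its minimizer. Hence $\theta$ is the minimizer for $\sigma(\theta)=\nu_{v(\theta)}$. ∎

**Statement 1 implies statement 2.** Fix $\mu\in\mathcal R_\theta$. For each $i\ge1$, apply Definition 2 with $\Delta=1/i$ and $\omega=2^{-i-1}$ to obtain $\tau_i$ and $N_i$. Take the $N_i$ strictly increasing.

At sample size $n$, the events with $N_i\le n$ hold together with inner probability at least $1/2$. We can therefore select, for each large $n$, one sample in this intersection, so that the empirical measures $\mu_n$ converge to $\mu$ and $\sqrt n(\theta_{\mu_n}-\theta)$ is bounded. Let $q_n^\mu$ be a $(1/n)$-minimizer for this sample. Its rescaling converges to $\Lambda_\mu$ in $W_2$.

Let $\nu\in\mathcal R_\theta$ with $\nu\ne\mu$. Since $\Sigma_\nu$ is positive definite, for every $\eta>0$ the event $\sqrt n|\hat\theta_n-\theta_{\mu_n}|\le\eta$ has probability bounded away from zero under $\nu$, for large $n$. A diagonal selection gives empirical measures $\nu_n\to\nu$ with $\sqrt n|\theta_{\nu_n}-\theta_{\mu_n}|\to0$, together with $(1/n)$-minimizers $q_n^\nu$ whose rescalings converge to $\Lambda_\nu$ in $W_2$.

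By Taylor expansion, (2) and uniform integrability,

$$\langle q_n^{\nu'},n\bar L_{\nu_n}\rangle/s_n\to\tfrac12\operatorname{tr}(H_\nu V_{\nu'})\qquad(\nu,\nu'\in\mathcal R_\theta).$$

Put $\zeta_n(\nu)=[D_n(q_n^\nu)-D_n(q_n^\mu)]/s_n$. Near-optimality gives

$$\zeta_n(\nu)+\tfrac12\operatorname{tr}(H_\nu V_\nu)\le\zeta_n(\nu')+\tfrac12\operatorname{tr}(H_\nu V_{\nu'})+o(1).$$

Hence each sequence $\zeta_n(\nu)$ is bounded. Let $\zeta(\nu)$ be its limit along a fixed free ultrafilter. Then $\Gamma\ge0$.

If $\Gamma(\mu,\nu)<\tau_i$, then $q_n^\nu$ is a $\tau_is_n$-minimizer at $nL_{\mu_n}$ for infinitely many $n$. So $W_2(\Lambda_\nu,\Lambda_\mu)\le1/i$. This proves the implication in (10) at $\mu$. By Lemma 4, $\Gamma$ does not depend on the initial choice of $\mu$, so (10) holds throughout $\mathcal R_\theta$.

**Statement 2 implies statement 1.** By Lemma 5, the set $\{\theta:\mathcal R_\theta\ne\emptyset\}$ is open and is covered by the domains of maps $\sigma_i$. Take a subordinate locally finite partition of unity $(\chi_i)$.

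Normalize $\zeta$ on each $\mathcal R_\theta$ so that $\sum_i\chi_i(\theta)\psi(\sigma_i(\theta))=0$. Lemma 4 then gives

$$\psi(\mu)=\sum_i\chi_i(\theta_\mu)\,I(\mu,\sigma_i(\theta_\mu)).$$

Thus $\psi$ and $\zeta$ are continuous on all of $\mathcal R$.

Let $q_{n,\nu}$ be the law of $\theta_\nu+r_nU$ conditioned on $\Theta$, where $U\sim\Lambda_\nu$. On each $\mathcal K_k$, it is defined for all large $n$. Put

$$F_n(\mu',\nu)=\langle q_{n,\nu},n\bar L_{\mu'}\rangle/s_n+\zeta(\nu).$$

*Claim.* For each $k$ and all sufficiently large $n$, the following holds. Suppose $\mu,\mu',\nu\in\mathcal K_k$, $\operatorname{dist}(\mu,\mu')\le n^{-1/4}$, and $F_n(\mu',\nu)\le F_n(\mu',\mu')+\varepsilon$ with $0\le\varepsilon\le1$. Put $y=(\theta_\nu-\theta_{\mu'})/r_n$. Then there is $\tilde\nu\in\mathcal R_{\theta_\mu}$ such that

$$\Gamma(\mu,\tilde\nu)+\tfrac12y^\top H_\mu y\le\varepsilon+1/k,$$

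and the rescaling of $q_{n,\nu}$ about $\theta_\nu$ is within $1/k$ of $\Lambda_{\tilde\nu}$ in $W_2$.

To prove the claim, take a sequence of counterexamples with $n\to\infty$. Pass to a subsequence along which $\mu,\mu'\to\mu_\infty$, $\nu\to\nu_\infty$ and $\varepsilon\to\varepsilon_\infty$. The rescalings of $q_{n,\nu}$ converge to $\Lambda_{\nu_\infty}$ in $W_2$, and $F_n(\mu',\mu')\to\psi(\mu_\infty)$.

By (2), $y$ is bounded, so we may assume $y\to y_\infty$. In particular, $\theta_{\nu_\infty}=\theta_{\mu_\infty}$. Passing to the limit in the hypothesis gives

$$\Gamma(\mu_\infty,\nu_\infty)+\tfrac12y_\infty^\top H_{\mu_\infty}y_\infty\le\varepsilon_\infty.$$

Let $\sigma$ be the map of Lemma 5 through $\nu_\infty$, and take $\tilde\nu=\sigma(\theta_\mu)$. By continuity, both conclusions hold eventually. This contradiction proves the claim.

Now let $k(n)\to\infty$ so slowly that the claim holds at $(k(n),n)$ for all large $n$. For these $n$, define

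$$D_n(q)=s_n\Big[\inf\{\zeta(\nu):\nu\in\mathcal K_{k(n)},\ q_{n,\nu}=q\}-\min_{\mathcal K_{k(n)}}\zeta\Big],$$

with $\inf\emptyset=\infty$. The finitely many remaining $D_n$ are arbitrary.

In the situation of $(*)$, apply the claim with $\mu'=\mu_n$ and $\varepsilon\to0$. It gives $y\to0$ and $\Gamma(\mu,\tilde\nu)\to0$. By (10), condition $(*)$ holds in $W_2$.

Finally, problem (3) has a unique solution and involves only $\theta_\mu$ and $H_\mu$. This gives the last assertion of the theorem. ∎

### A.4 Proofs of the corollaries

**Corollary 1.** By Borell's (1974) lemma, a tight family of log-concave laws has uniformly exponential tails. For such laws, weak convergence implies $W_2$ convergence, so Theorem 2 gives necessity. For sufficiency, the measures $q_{n,\nu}$ in Appendix A.3 are normal laws conditioned on the convex set $\Theta$, and these are log-concave. ∎

**Corollary 2.** *Part 1.* Let $\mathcal V$ be the stated closed span. If $L_\mu-L_\nu$ is constant, then $\mu$ and $\nu$ have the same minimizer and Hessian, and $\mu-\nu$ annihilates $\mathcal V$. The span condition gives $J_\mu=J_\nu$, so Theorem 1 applies.

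Conversely, suppose a product at $\theta$ lies outside $\mathcal V$, and let $\nu\in\mathcal R_\theta$. The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ that annihilates $\mathcal V$ but not this product. Since $\sigma(\mathcal X)=0$, we may scale it so that $\sigma^+$ and $\sigma^-$ are probability measures.

For small $\delta$, the measures $(1-\delta)\nu+\delta\sigma^\pm$ are regular, and their risks differ by a constant. Their common minimizer is close to $\theta$, so by continuity their matrices $J$ differ. Theorem 1 excludes calibration.

*Part 2.* Suppose the condition fails at $\theta$, and let $\nu\in\mathcal R_\theta$. Choose $\sigma$, scaled as above, that annihilates $1$, $\nabla\ell(\theta,\cdot)$ and $\nabla^2\ell(\theta,\cdot)$ but not some product. With $\nu_v$ as in Lemma 5, put

$$\mu^\pm=(1-\delta)\nu_v+\delta\sigma^\pm,\qquad v=-\frac{\delta}{1-\delta}J_\nu^{-1}\nabla L_{\sigma^+}(\theta).$$

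For small $\delta$, both measures lie in $\mathcal R_\theta$. They have the same $H$ and different $J$. This contradicts Theorem 2 or Corollary 1. ∎

**Corollary 3.** *Part 1.* All loss differences are affine in $y$, and hence so is every element of $\mathcal V$. The product $(\partial_1\ell)^2=(y-z^\top\theta)^2$ is not.

*Part 2.* Write $r=y-z^\top\theta$. Corollary 2 would give an identity

$$z_2^2\,\rho'(r)^2=c_0+(c_1^\top z)\,\rho'(r)+(z^\top Az)\,\rho''(r).$$

It holds on an open set of $(r,z_2,\dots,z_d)$, and hence everywhere by analyticity. Comparing coefficients of $z_2^2$ gives $(\rho')^2=A_{22}\,\rho''$ on $\mathbb R$.

If $A_{22}=0$, then $\rho'=0$. If $A_{22}\ne0$, every nonzero solution $\rho'$ of this equation blows up at a finite point, so again $\rho'=0$. Both cases contradict $\mathcal R\ne\emptyset$.

*Part 3.* Suppose $L_\sigma$ is constant on $\Theta$ for a finite signed measure $\sigma$. By analyticity it is constant on $\mathbb R^d$. For $v\in\mathbb R^{d-1}$, let $\sigma_v$ be the image of $\sigma$ under $(y,z)\mapsto y-v^\top z_{2:d}$. Differentiating twice in the intercept gives

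$$\int\rho''(r-t)\,\sigma_v(dr)=0\qquad(t\in\mathbb R).$$

Since $\mathcal R\ne\emptyset$, the integrable function $\rho''$ is not zero. Its Fourier transform is therefore nonzero on an interval. The Fourier transform of $\sigma_v$ is entire and vanishes on an interval, so it vanishes identically.

Thus the Fourier transform of $\sigma$ vanishes on every line spanned by a vector $(1,-v)$. The union of these lines is dense, so $\sigma=0$.

Taking $\sigma=\mu-\lambda\nu$ proves Assumption 3. It also shows that statement 2 of Theorem 1 holds for every field. ∎
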